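\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dtv}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Stab}{\operatorname{Stab}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\SAMP}{\mathsf{SAMP}}
\newcommand{\EVAL}{\mathsf{EVAL}}

\title{Improper agnostic learning of Gaussian mixtures\\ in quasi-polynomial time with dual access}
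\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the dual access model of Canonne and Rubinfeld, an algorithm may both sample from an unknown distribution and evaluate its density. This access is known to remove many of the sample complexity barriers in distribution testing. We show that it also removes a central \emph{computational} barrier in distribution learning.

Given dual access to an arbitrary density $D$ on $\R^d$, our algorithm performs $\exp(O(\log^5(dk/\eps)))$ real-number operations. It outputs a density $H$ whose total variation distance from $D$ is at most $\opt_k+\eps$, where $\opt_k$ is the distance from $D$ to the class of mixtures of $k$ Gaussians. Nothing is assumed about weights, separation or condition numbers. The hypothesis is improper: it is a reweighted Gaussian mixture, which can be sampled and evaluated without the oracle.

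From samples alone, statistical query algorithms need complexity $d^{\Omega(k)}$ for $k$ up to a small power of $d$. We observe that in the agnostic setting this bound persists when every sample comes with its density. The gain therefore relies on queries at points that were never sampled.
\end{abstract}

\section{Introduction}

\subsection{Background}

Canonne and Rubinfeld~\cite{CR14} asked which lower bounds of the sampling model survive when the algorithm can also look up probabilities. They showed that closeness testing, distance estimation and support size estimation, all of which need polynomially many samples, then take a number of queries independent of the domain size. They proposed their model for learning as well as testing, but their results concern testing and estimation.

In high-dimensional learning, the main obstacle is often running time. The standard example is a mixture of $k$ Gaussians in $\R^d$. About $kd^2/\eps^2$ samples suffice to learn it in total variation distance~\cite{ABH20}. There are polynomial-time algorithms for each fixed $k$~\cite{MV10,BS10}, including ones that tolerate corruptions~\cite{LM21,BDJ22}. For growing $k$, however, statistical query algorithms need complexity $d^{\Omega(k)}$, even on an exact mixture and even if the hypothesis is improper~\cite{DKS17}. The problem is also hard under lattice assumptions~\cite{BRST21,GVV22}. Recent density estimators accordingly restrict the covariances, for instance to the identity~\cite{GKL24,TH26} or to well-conditioned matrices~\cite{CKS24}.

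\subsection{The model: dual access to a density}

We use the dual oracle of~\cite{CR14}, which goes back to~\cite{BDKR05,GMV06}, with a density in place of a mass function.

\begin{definition}[Dual access]
Let $D$ be a probability density on $\R^d$. The oracle $\SAMP_D$ returns an independent draw from $D$. The oracle $\EVAL_D$ returns $D(x)$ on input $x\in\R^d$. An algorithm has \emph{dual access} to $D$ if it may call both.
\end{definition}

We count time in the real-number model. Oracle calls, arithmetic, comparisons, elementary functions and draws of uniform or Gaussian random numbers take unit time. Diagonalizing a symmetric matrix takes polynomial time.

As in~\cite{KMR94}, a learner must produce a generator and an evaluator that work on their own. We call a function \emph{explicit} if it is given by a straight-line program, with minima and maxima allowed, that makes no oracle calls. Our hypotheses have the form $H=hR/Z$. Here $R$ is a Gaussian mixture with listed parameters, $h$ is an explicit function bounded above and away from zero, and $Z=\E_R[h]$. One samples from $H$ by rejection from $R$, and evaluates $H$ to within a factor $1\pm\eps$ after estimating $Z$ once.

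\subsection{Motivation and discussion}

In the scenario of~\cite{CR14}, a client pays the owner of a dataset for each probability it looks up. A learning algorithm lets the client pay once and keep a model. Real data is not exactly a Gaussian mixture, so the guarantee should be agnostic. This also excludes algorithms that recover parameters from the low-order digits of the answers, or from the far tails of the density: a tiny change in total variation can overwrite both.

A second motivation is to understand the oracle itself. The main tool of~\cite{CR14} is the estimation of quantities
\begin{equation}\label{eq:primitive}
\E_{x\sim D}[\Phi(x,D(x))],\qquad |\Phi|\le1,
\end{equation}
which evaluates $D$ only at sampled points (see also~\cite{OS18}). For the problems studied there, this tool is essentially optimal. For Gaussian mixtures we find that the full oracle is far stronger.

Queries have been used to avoid computational hardness elsewhere. Hidden Markov models can be learned from conditional queries~\cite{KKMZ23,LM24}. Decision trees~\cite{KM93,GKK08} and multi-index models~\cite{DKK24} can be learned from function queries, under an input distribution that is known in advance. Here the reference distribution must itself be found. We are not aware of an earlier algorithm, with or without density queries, that agnostically learns arbitrary Gaussian mixtures in time quasi-polynomial in $d$ and $k$.

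\subsection{Our results and techniques}

Let $\opt_k(D)$ be the infimum of $\dtv(D,M)$ over all mixtures $M$ of $k$ Gaussians.

\begin{theorem}\label{thm:main}
There is an algorithm with the following guarantee. Given $k\ge1$, $\eps\in(0,1/2]$ and dual access to an arbitrary density $D$ on $\R^d$, it runs in time $\exp(O(\log^5(dk/\eps)))$ in the real-number model. With probability at least $2/3$, it outputs a hypothesis $H=hR/Z$ as above such that
\[
\dtv(D,H)\le\opt_k(D)+\eps .
\]
Sampling from $H$, or evaluating it to within a factor $1\pm\eps$, takes expected time of the same order and no oracle calls.
\end{theorem}

The algorithm also tolerates multiplicative noise in the oracle (Remark~\ref{rem:noise}). Our second result is a short consequence of~\cite{DKS17}. It shows that estimates of the form~\eqref{eq:primitive} cannot give Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:lb}
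There are constants $c,C>0$ such that the following holds for $C\le k\le d^c$. Suppose an algorithm accesses $D$ only through adversarial additive estimates of quantities~\eqref{eq:primitive}, and for every density $D$ outputs, with probability $2/3$, a density within distance $\opt_k(D)+1/10$ of $D$. Then it uses $2^{d^{\Omega(1)}}$ estimates, or an estimate of accuracy $d^{-\Omega(k)}$.
\end{theorem}

\begin{table}[h]\centering\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}\hline
Access & Error & Complexity\\\hline\hline
Samples & $O_k(\opt_k^{c(k)})+\eps$ & polynomial for fixed $k$~\cite{BDJ22}\\\hline
Samples & constant, with $\opt_k=0$ & $d^{\Omega(k)}$ $(\ast)$~\cite{DKS17}\\\hline
Samples with their densities & $\opt_k+1/10$ & $d^{\Omega(k)}$ $(\ast)$ (Theorem~\ref{thm:lb})\\\hline
Dual & $\opt_k+\eps$ & $\exp(O(\log^5(dk/\eps)))$ (Theorem~\ref{thm:main})\\\hline
\end{tabular}
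\caption{Learning mixtures of $k$ arbitrary Gaussians. Entries marked $(\ast)$ are statistical query lower bounds for $k\le d^c$. The algorithm of~\cite{BDJ22} is proper, while ours is not.}
\end{table}

The proof of Theorem~\ref{thm:main} has four steps.
\begin{enumerate}
\item \emph{Removing the condition number.} Certain rotations of a triple of points preserve the law of three independent samples from \emph{every} Gaussian, a fact familiar from Kac's characterization of the normal law~\cite{Kac39}. We rotate triples of samples and query the density at the results. This filters out distant points, and gives the covariance of a component up to a polynomial factor.
\item \emph{Growing a window.} Convolve $D$ with a Gaussian window. Near a typical sample from a component, the logarithm of the result is a quadratic up to a logarithmic error. Fitting that quadratic tells us where the window can be doubled, and supplies the importance sampler for the next scale. After logarithmically many rounds the window matches the component up to polylogarithmic error. The scheme is in the spirit of annealing~\cite{LV06} and stochastic localization~\cite{Eld13}.
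\item \emph{Finding hidden directions.} A few thin directions may remain unresolved, as in the hard instances of~\cite{DKS17}. We detect them as frequencies, through a Gaussian analogue of the Goldreich--Levin algorithm~\cite{GL89}.
\item \emph{Fitting.} We maximize the overlap with $D$ by gradient ascent, replacing each gradient with an explicit function that the relevant Gaussians cannot distinguish from it. This adapts the method of Gopalan, Kalai and Klivans~\cite{GKK08} and the regularity lemma of~\cite{TTV09}.
\end{enumerate}
The division into a crude list of Gaussians followed by a fit also appears in recent work on Gaussian mixture density estimation~\cite{PSD26}, where the fit uses low-degree polynomials. Our contribution lies in the first three steps. We do not know whether polynomial time, or a proper hypothesis, can be achieved.

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:locate} carries out the first two steps. Section~\ref{sec:fit} carries out the last two and proves both theorems. Standard facts are collected in Appendix~\ref{app}.

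\section{Preliminaries}\label{sec:prelim}

We identify measures with their densities. For nonnegative $f,f'$ we write $|f|=\int f$ and $\ov(f,f')=\int\min(f,f')$, so that $\dtv=1-\ov$ for probability densities. The Gaussian density with mean $\mu$ and covariance $\Sigma$ is $\cN(\mu,\Sigma)$, and $\gamma=\cN(0,I)$. A singular Gaussian has no overlap with $D$, so we may assume that all covariances are positive definite. Throughout,
\[
w=\min\{\eps/(12k),\,w_0\},\qquad q=d/w,\qquad L=\ln q,
\]
where $w_0$ is a sufficiently small absolute constant. In particular, $q$ and $L$ exceed any constant we need.

The map $\clip_{[a,b]}$ moves a number, or each eigenvalue of a symmetric matrix, to the nearest point of $[a,b]$. It is the projection onto a convex set, so it does not increase distances in the Frobenius norm $\|\cdot\|_F$. For positive definite matrices, let $\dist(A,A')=\|\log(A^{-1/2}A'A^{-1/2})\|_F$. Its properties are listed in Fact~\ref{fact:dist}.

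For complex functions in $L^2(\gamma)$ we write $\ip{f}{f'}=\E_\gamma[f\overline{f'}]$, and $f^{=\ell}$ for the Hermite component of degree $\ell$. The Ornstein--Uhlenbeck operator $U_\sigma$ multiplies $f^{=\ell}$ by $\sigma^\ell$. If $X,X'$ are $r$-correlated standard Gaussian vectors, then
\[
\E\big[f(X)\overline{f(X')}\big]=\Stab_r(f):=\sum_\ell r^\ell\|f^{=\ell}\|^2 .
\]

\begin{lemma}\label{lem:ratio}
Fix $p>1$ and $1\le\bar a<p/(p-1)$. If $N=\cN(\delta,A)$ with $A\preceq\bar aI$, then
\[
\E_\gamma[(N/\gamma)^p]\le\exp\big(O(\|\log A\|_F^2+\|\delta\|^2)\big).
\]
In particular, if $A\preceq2I$ then $\Pr_N[N>\Lambda\gamma]\le\Lambda^{-1/2}\exp(O(\|\log A\|_F^2+\|\delta\|^2))$ for all $\Lambda>0$.
\end{lemma}
\begin{proof}
The expectation factors in an eigenbasis of $A$. A coordinate with mean $\delta_i$ and variance $\alpha$ contributes
\[
\alpha^{(1-p)/2}\,r^{-1/2}\exp\big(p(p-1)\delta_i^2/(2r)\big),\qquad r=p-(p-1)\alpha=\Omega(1).
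\]
The logarithm of $\alpha^{(1-p)/2}r^{-1/2}$ vanishes to second order at $\alpha=1$ and is $O(|\log\alpha|)$ as $\alpha\to0$. It is therefore $O(\log^2\alpha)$ on $(0,\bar a]$. The second claim is Markov's inequality with $p=3/2$.
\end{proof}

When we say that an expectation is \emph{estimated}, we mean by a median of means on fresh samples. All such variables have variance $\exp(O(L^5))$, and all required accuracies are at least $\exp(-O(L^5))$. We take enough samples that all estimates are accurate with probability $99/100$, and assume that they are.

\section{Locating the components}\label{sec:locate}

A \emph{witness} for a Gaussian $N$ is a function $\nu$ with $0\le\nu\le\min(D,N)$ and $|\nu|\ge w$. Until Section~\ref{sec:list} we fix $N=\cN(\mu,\Sigma)$ and a witness $\nu$, both unknown to the algorithm. Put $\bar\nu=\nu/|\nu|$. We use two observations repeatedly.
\begin{itemize}
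\item An event of probability $p$ under $N$ has probability at most $qp$ under $\bar\nu$.
\item Since $D=|\nu|\bar\nu+(D-\nu)$, a sample from $D$ can be regarded, with probability at least $w$, as a sample from $\bar\nu$.
\end{itemize}

\subsection{Removing the condition number}

\begin{lemma}\label{lem:precond}
There are a constant $C_0$ and a $q^{O(1)}$-time algorithm which, with probability $q^{-O(1)}$, outputs a matrix $\Gamma_0$ with $q^{-C_0}\Sigma\preceq\Gamma_0\preceq q^{-2}\Sigma$.
\end{lemma}
\begin{proof}
Let $O_\theta$ be the rotation of $\R^3$ by the angle $\theta$ about $(1,1,1)$. It acts on triples $\mathbf x=(x,y,z)\in(\R^d)^3$ by taking linear combinations. Write $f^{\otimes3}(\mathbf x)=f(x)f(y)f(z)$. For a large constant $C$, set
\[
\beta=\tfrac12(w/2)^6,\qquad m=\lceil Cd/\beta^2\rceil,\qquad r=Cmq/\beta .
\]
The algorithm draws $x,y\sim D$ and performs $m$ trials. In each trial it draws $z\sim D$ and a uniform angle $\theta$, and keeps $z$ with probability $\min\{1,D^{\otimes3}(O_\theta\mathbf x)/D^{\otimes3}(\mathbf x)\}$. It outputs
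\[
\Gamma_0=\frac{1}{4mr^2q^2}\sum_{z\text{ kept}}(z-x)(z-x)^\top .
\]

The rows of $O_\theta$ sum to one, so the procedure commutes with affine changes of variables. We may therefore assume $N=\gamma$. Restrict $\nu$ to the ball of radius $q$. This removes mass at most $d/q^2\le w/2$. For given $\theta$, the kept triples of a trial have density
\[
W_\theta(\mathbf x)=\min\{D^{\otimes3}(\mathbf x),D^{\otimes3}(O_\theta\mathbf x)\}.
\]

\paragraph{Distant points are discarded.}
Let $\mathcal B=\{\mathbf x:\|x\|,\|y\|\le q,\ \|z\|\ge r\}$. Suppose that $\mathbf x$ and $O_\theta\mathbf x$ both lie in $\mathcal B$. Then the first two entries of the third column of $O_\theta$ are at most $3q/r$ in absolute value. That column is a unit vector with last entry $(1+2\cos\theta)/3$, so $|\theta|=O(q/r)$ modulo $2\pi$. Hence every orbit spends an $O(q/r)$ fraction of its angles in $\mathcal B$. Since $O_\theta$ preserves volume,
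\[
\E_\theta\int_{\mathcal B}W_\theta\le\int D^{\otimes3}(\mathbf x')\Pr_\theta[O_{-\theta}\mathbf x'\in\mathcal B]\,d\mathbf x'=O(q/r).
\]
Thus some kept triple lies in $\mathcal B$ with probability only $O(mq/r)\le\beta/4$.

\paragraph{Enough points are kept.}
Let $\phi=\nu/\gamma\in[0,1]$. As $O_\theta$ preserves $\gamma^{\otimes3}$,
\[
W_\theta(\mathbf x)\ge W'_\theta(\mathbf x):=\gamma^{\otimes3}(\mathbf x)\,\phi^{\otimes3}(\mathbf x)\,\phi^{\otimes3}(O_\theta\mathbf x).
\]
Averaging over $\theta$ is an orthogonal projection $\Pi$ in $L^2(\gamma^{\otimes3})$ that preserves means. Therefore
\[
\E_\theta|W'_\theta|=\|\Pi\phi^{\otimes3}\|^2\ge|\nu|^6\ge2\beta .
\]
Given $x,y$, the density of a kept $z$ is at least $f_{x,y}(z):=\E_\theta W'_\theta(\mathbf x)/(D(x)D(y))$, and $f_{x,y}\le\gamma$. We have $\E|f_{x,y}|\ge2\beta$, so $|f_{x,y}|\ge\beta$ with probability at least $\beta$. In that case $\|x\|,\|y\|\le q$, because $\nu(x),\nu(y)>0$.

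Fix such a pair. For every unit vector $v$, the slab $\{z:|\ip{v}{z-x}|\le\beta/2\}$ has Gaussian measure at most $\beta/2$. Each trial therefore keeps a point outside it with probability at least $\beta/2$. Complements of slabs have VC dimension $O(d)$. By the $\eps$-net theorem (Fact~\ref{fact:net}), with probability at least $1/2$ there is a kept point outside each of these slabs.

Altogether, with probability at least $\beta/2-\beta/4$, the sum defining $\Gamma_0$ lies between $(\beta/2)^2I$ and $4mr^2I$.
\end{proof}

\subsection{Measuring a component through a window}

A \emph{window} is an invertible matrix $B$, and we write $\Gamma=BB^\top$. For a function $f$ let $Z_f=f*\cN(0,\Gamma)$. Define
\[
K=B^\top(\Sigma+\Gamma)^{-1}B,\qquad \xi(x)=B^\top(\Sigma+\Gamma)^{-1}(x-\mu).
\]
Since $Z_N=\cN(\mu,\Sigma+\Gamma)$, we have
\begin{equation}\label{eq:quad}
\log Z_N(x+Bg)=\log Z_N(x)-\ip{\xi(x)}{g}-\tfrac12g^\top Kg .
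\end{equation}
Let $\lambda\in\R^d$ list the logarithms of the eigenvalues of $B^\top\Sigma^{-1}B$ in increasing order. Its positive part $\lambda_+$ measures how far the window exceeds the component. The matrix $I-K$ has eigenvalues $1/(1+e^{\lambda_i})$, so $0\prec K\prec I$. For $x\sim N$, the vector $\xi(x)$ is a centered Gaussian with covariance at most $K$.

The next lemma turns rough guesses for $K$ and $\xi(x)$ into better ones. The quality of the guesses affects the running time but not the final error.

\begin{lemma}\label{lem:refine}
For $\rho\ge1$ there is a procedure $\textsc{Refine}(B,x,\tilde K,\tilde\xi)$, running in time $\exp(O(\rho^2L))$, with the following property. Fix $B$ and a symmetric $\tilde K$ with $\|\lambda_+\|\le\rho$ and $\|\tilde K-K\|_F\le\rho$. Let $x\sim\bar\nu$, and let $\tilde\xi$ be a random vector that may depend on $x$. Except with probability $q^{-5}$, either $\|\tilde\xi-\xi(x)\|>\rho$ or the output $(\hat K,\hat\xi)$ satisfies
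\[
\|\hat K-K\|_F\le80L,\qquad\|\hat\xi-\xi(x)\|\le80L .
\]
\end{lemma}
\begin{proof}
Put $\tilde S=\clip_{[1/2,1]}(I-\tilde K)$. The procedure draws $m=\lceil q^{10}\rceil$ vectors $g\sim\gamma$. For each of them, it sets $y=x+Bg$ and lets $Q$ be the law of $x+Bu$, where $u\sim\cN(g-\tilde\xi-\tilde Kg,\tilde S)$. It then computes
\[
\hat Z=\frac1n\sum_{i=1}^n\frac{D(z_i)\,\cN(0,\Gamma)(y-z_i)}{Q(z_i)},\qquad z_i\sim Q,
\]
with $n$ specified below. Finally it fits a polynomial $c-\ip{\hat\xi}{g}-\frac12g^\top\hat Kg$, with $\hat K$ symmetric, to the $m$ values $\log\hat Z$ by least squares. In the analysis we need only consider outcomes with $\|\tilde\xi-\xi(x)\|\le\rho$.

\paragraph{Regular points.}
Call $y$ \emph{regular} if $Z_D(y)\le q^{20}Z_N(y)$ and $Z_\nu(y)\ge q^{-20}Z_N(y)$. Where the first condition fails, $Z_\nu\le Z_N<q^{-20}Z_D$. Where the second fails, $Z_\nu<q^{-20}Z_N$. Each $y$ has density $Z_\nu/|\nu|$, so it is irregular with probability at most $2q^{-19}$.

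\paragraph{The proposal $Q$.}
Let $N_y(z)=N(z)\,\cN(0,\Gamma)(y-z)/Z_N(y)$. This is the law of $x+Bu$ for $u\sim\cN(g-\xi(x)-Kg,S)$, where $S=I-K$. Let $\bar S=\clip_{[1/2,1]}S$. For $\lambda_i\ge0$ we have $\log((1+e^{\lambda_i})/2)\le\lambda_i$, so $\dist(S,\bar S)\le\rho$. By Fact~\ref{fact:dist}, $\dist(\bar S,\tilde S)\le2\rho$. Thus $\dist(S,\tilde S)\le3\rho$, and also $S\preceq I\preceq2\tilde S$.

The two means of $u$ differ by $\tilde\xi-\xi(x)+(\tilde K-K)g$. By Fact~\ref{fact:tail}, this has norm $O(\rho\sqrt L)$ except with probability $q^{-20}$. Lemma~\ref{lem:ratio}, applied in coordinates where $Q$ is standard, then gives $\Lambda=\exp(O(\rho^2L))$ with
\[
\Pr_{N_y}[N_y>\Lambda Q]\le q^{-20}/2 .
\]
We take $n=\lceil\Lambda q^{21}\rceil$.

\paragraph{Accuracy of $\hat Z$.}
Let $y$ be regular. The mean of $\hat Z$ is $Z_D(y)$, so $\hat Z\le q^{40}Z_N(y)$ except with probability $q^{-20}$. In the other direction, $D\ge\nu$ shows that each summand, divided by $Z_N(y)$, is at least
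\[
\frac{\nu(z_i)}{N(z_i)}\cdot\frac{N_y(z_i)}{Q(z_i)}\cdot\mathbf 1\{N_y(z_i)\le\Lambda Q(z_i)\}.
\]
This variable lies in $[0,\Lambda]$, and its mean is at least $Z_\nu(y)/Z_N(y)-q^{-20}/2\ge q^{-20}/2$. By a Chernoff bound, $\hat Z\ge q^{-20}Z_N(y)/4$ except with probability $e^{-q/16}$. So, except with probability $O(q^{-9})$, all $m$ values satisfy $|\log\hat Z-\log Z_N(y)|\le40L$.

\paragraph{Regression.}
Take the orthonormal Hermite basis of the polynomials of degree at most two. Its empirical Gram matrix on the $m$ points has expected squared Frobenius distance $O(d^4/m)$ from the identity. It is thus at least $I/2$, except with probability $O(q^{-6})$.

Let $p$ be the difference between the fitted polynomial and~\eqref{eq:quad}. On the sample, $p$ is an orthogonal projection of the error vector, so its empirical mean square is at most $(40L)^2$. Hence
\[
\|\hat\xi-\xi(x)\|^2+\tfrac12\|\hat K-K\|_F^2=\operatorname{Var}_\gamma(p)\le2(40L)^2.\qedhere
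\]
\end{proof}

\subsection{Growing the window}

Let $J=\lceil(C_0+1)\log_2q\rceil$ and $\rho=160JL+1=\Theta(L^2)$. We use this $\rho$ from now on. Starting from $B_0=\Gamma_0^{1/2}$ and $\tilde K_0=0$, we build a \emph{ladder} of windows $B_j$, predictions $\tilde K_j$ and transfer matrices $P_j$. Once the ladder reaches level $j$, the following procedure is defined.

\begin{quote}
$\textsc{Climb}(j,x)$. Set $\tilde\xi=0$. For $i=0,\dots,j$, compute $(\hat K,\hat\xi)=\textsc{Refine}(B_i,x,\tilde K_i,\tilde\xi)$ and, if $i<j$, set $\tilde\xi=P_i\hat\xi$. Return the last pair.
\end{quote}

To add a level, for $j=0,\dots,J-1$, draw a \emph{fresh} $x\sim D$. Let $\hat K_j$ be the matrix returned by $\textsc{Climb}(j,x)$, clipped to $[0,1]$, and set
\begin{gather*}
T_j=\big(2\clip_{[1/2,1]}(I-\hat K_j)\big)^{1/2},\qquad \Delta_j=T_j^2-I,\qquad B_{j+1}=B_jT_j,\\
P_j=T_j(I+\hat K_j\Delta_j)^{-1},\qquad \tilde K_{j+1}=P_j\hat K_jT_j .
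\end{gather*}
Write $\Gamma_j,K_j,\xi_j,\lambda^{(j)}$ for the quantities attached to $B_j$. Since $0\preceq\Delta_j\preceq I$, we have $\Gamma_j\preceq\Gamma_{j+1}\preceq2\Gamma_j$.

\begin{lemma}\label{lem:ladder}
With probability $\exp(-O(L^2))$, Lemma~\ref{lem:precond} followed by this construction yields a ladder such that
\begin{enumerate}
\item $\dist(\Sigma,\Gamma_J)\le\rho$ and $q^{-C_0}\Sigma\preceq\Gamma_J\preceq2^J\Sigma$;
\item for a fresh $x\sim\bar\nu$, the vector returned by $\textsc{Climb}(J,x)$ is within $80L$ of $\xi_J(x)$, except with probability $q^{-4}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Say that the ladder is \emph{sound up to $j$} if $\Gamma_0$ is as in Lemma~\ref{lem:precond} and $\|\hat K_i-K_i\|_F\le80L$ for all $i<j$. Fix a ladder that is sound up to $j$.

\paragraph{Eigenvalues.}
If $K_i$ were used in place of $\hat K_i$, one step would apply to each entry of $\lambda^{(i)}$ the map
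\[
\psi(t)=\begin{cases}t,&t\ge0,\\ \log\dfrac{2e^t}{1+e^t},&t<0.\end{cases}
\]
This map is increasing and $1$-Lipschitz. For $t<0$ it satisfies $e^{-\psi(t)}-1=(e^{-t}-1)/2$. By Fact~\ref{fact:dist}, using $\hat K_i$ moves $\Gamma_{i+1}$ by at most $160L$ in $\dist$, and hence $\|\lambda^{(i+1)}-\psi(\lambda^{(i)})\|\le160L$. Writing $\psi^i$ for the $i$th iterate, induction gives
\[
\|\lambda^{(i)}-\psi^i(\lambda^{(0)})\|\le160Li\qquad(i\le j).
\]
The entries of $\psi^i(\lambda^{(0)})$ are negative, so $\|\lambda^{(i)}_+\|\le\rho$. The entries of $\psi^J(\lambda^{(0)})$ have absolute value at most $2^{-J}q^{C_0}\le1/q$. So soundness up to $J$ gives $\|\lambda^{(J)}\|\le\rho$. Together with $\Gamma_0\preceq\Gamma_J\preceq2^J\Gamma_0$, this is item~1.

\paragraph{Predictions.}
For $i<j$ we have $B_i^{-1}(\Sigma+\Gamma_{i+1})B_i^{-\top}=K_i^{-1}+\Delta_i$. With $P_i^*=T_i(I+K_i\Delta_i)^{-1}$, it follows that
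\[
K_{i+1}=P_i^*K_iT_i,\qquad \xi_{i+1}=P_i^*\xi_i .
\]
Whenever $0\preceq K,\Delta\preceq I$, the identity
\[
(I+K\Delta)^{-1}=I-K^{1/2}(I+K^{1/2}\Delta K^{1/2})^{-1}K^{1/2}\Delta
\]
shows that $(I+K\Delta)^{-1}$ has operator norm at most $2$. The resolvent identity then gives $\|P_i-P_i^*\|_F=O(L)$. Hence $\|\tilde K_{i+1}-K_{i+1}\|_F=O(L)\le\rho$. At level $0$ we have $K_0\preceq q^{-2}I$, so $\|\tilde K_0-K_0\|_F\le1$.

\paragraph{Climbing.}
Let $x\sim\bar\nu$ be independent of the ladder. By Fact~\ref{fact:tail}, $\|\xi_0(x)\|\le\rho$ except with probability $q^{-5}$. Suppose that at level $i<j$ the procedure has found $\hat\xi$ within $80L$ of $\xi_i(x)$. Its next guess has error
\[
P_i\hat\xi-\xi_{i+1}(x)=P_i(\hat\xi-\xi_i(x))+(P_i-P_i^*)\xi_i(x).
\]
The first term has norm $O(L)$. The matrix $P_i-P_i^*$ does not depend on $x$, so by Fact~\ref{fact:tail} the second has norm $O(L^{3/2})$, except with probability $q^{-5}$. The total is at most $\rho$. Lemma~\ref{lem:refine} therefore applies at every level, and both outputs of $\textsc{Climb}(j,x)$ have error at most $80L$, except with probability $2(J+1)q^{-5}\le q^{-4}$.

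For $j=J$ this is item~2. For $j<J$ it shows that the ladder is sound up to $j+1$ with probability at least $w/2$. The overall probability is at least $q^{-O(1)}(w/2)^J$.
\end{proof}

\subsection{A list of reference Gaussians}\label{sec:list}

A component may still be much wider than $\Gamma_J$ in a few directions. We cut it into pieces along these directions, and find a center for each piece. Below, $C_1$ is a sufficiently large absolute constant.

\begin{definition}
A Gaussian $G$ \emph{controls} a Gaussian $N'$ if, in affine coordinates where $G=\gamma$, we have $N'=\cN(\delta,A)$ with
\[
q^{-C_1}I\preceq A\preceq\tfrac32I,\qquad\|\log A\|_F\le C_1L^2,\qquad\|\delta\|\le C_1L^2 .
\]
\end{definition}

\begin{proposition}\label{prop:list}
In time $\exp(O(L^5))$ one can compute a list $\mathcal G$ of Gaussians with the following property. For any fixed mixture $M$ of $k$ Gaussians, with probability at least $9/10$ there is a measure $M'\le M$ such that
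\[
\ov(D,M')\ge\ov(D,M)-2kw
\]
and $M'$ is a possibly continuous mixture of Gaussians, each controlled by a member of $\mathcal G$.
\end{proposition}
\begin{proof}
Build $\exp(O(L^2))$ independent ladders. For each ladder, draw $n=\exp(O(L^5))$ samples $x\sim D$. For each sample, obtain $\hat\xi$ from $\textsc{Climb}(J,x)$ and add $\cN(x-2B_J\hat\xi,\Gamma_J)$ to the list. Runs that meet a singular matrix or a value $\hat Z=0$ are discarded.

Write $M=\sum_jp_jN_j$, and put $\phi=\min(D,M)/M$ and $\nu_j=\phi p_jN_j$. Then $\sum_j|\nu_j|=\ov(D,M)$, and $\nu_j$ is a witness for $N_j$ whenever $|\nu_j|\ge w$. With probability $19/20$, each such component has a ladder satisfying Lemma~\ref{lem:ladder}. Fix one such component and its ladder, and drop the index $j$.

\paragraph{Pieces.}
Use the coordinates $B_J^{-1}(x-\mu)$. Then $N=\cN(0,A)$, where $\|\log A\|_F\le\rho$ and the eigenvalues of $A$ lie in $[2^{-J},q^{C_0}]$. Moreover $\xi_J(x)=(A+I)^{-1}x$, and the listed Gaussians are $\cN(x-2\hat\xi,I)$.

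Let $A'=\clip_{[0,3/2]}A$. Write a sample from $N$ as $x=c+x'$, with independent $c\sim\pi=\cN(0,A-A')$ and $x'\sim\cN(0,A')$. Thus $N=\int\cN(c,A')\,\pi(dc)$, and $\pi$ lives on a subspace of dimension $O(\rho^2)$. We extend $\nu$ to pairs $(x,c)$ by using the same conditional law of $c$ given $x$.

Under $N$, the vector $x-2\xi_J(x)-c$ is a centered Gaussian with independent coordinates in an eigenbasis of $A$. For an eigenvalue $\alpha\le3/2$ the variance is $\alpha(\alpha-1)^2/(\alpha+1)^2\le\min\{2,\log^2\alpha\}$. For $\alpha>3/2$ the coordinate is $x_i'-2x_i/(\alpha+1)$, whose variance is at most $5$. By Fact~\ref{fact:tail} and Lemma~\ref{lem:ladder},
\begin{equation}\label{eq:center}
\|x-2\hat\xi-c\|=O(\rho)
\end{equation}
for $(x,c)\sim\bar\nu$, except with probability $2q^{-4}$.

\paragraph{Covering the centers.}
Partition the support of $\pi$ into unit cubes, each of diameter $O(\rho)$. All but $q^{-5}$ of the mass of $\pi$ lies in $n_0=q^{O(\rho^2)}$ of them. For such a cube $C$, let $a_C$ be the probability that a draw from $D$ comes from $\nu$, has $c\in C$, and satisfies~\eqref{eq:center}. Then $\sum_Ca_C\ge|\nu|-3q^{-4}$. The union $\mathcal C$ of the cubes with $a_C\ge w/n_0$ therefore has $\nu(c\in\mathcal C)\ge|\nu|-2w$.

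Taking $n\ge n_0^2q^2$, the event defining $a_C$ occurs for every one of these cubes, except with probability $1/(20k)$. Then each $\cN(c,A')$ with $c\in\mathcal C$ is controlled by a member of $\mathcal G$.

Let $M'$ be the sum of $p_j\int_{\mathcal C_j}\cN(c,A'_j)\,\pi_j(dc)$ over the components with $|\nu_j|\ge w$, each written in the original coordinates. As $M'\le M$, we have $\min(D,M')\ge\phi M'$. Hence $\ov(D,M')\ge\sum_j(|\nu_j|-2w)$, where the sum may include the omitted components because their terms are negative.
\end{proof}

\section{Fitting the density}\label{sec:fit}

\subsection{Finding a correlated function}

\begin{lemma}\label{lem:weak}
Given query access to $s\colon\R^d\to[-1,1]$, one can compute in time $\exp(O(L^5))$ a list of explicit functions $\chi\colon\R^d\to[-1,1]$ with the following property. If $|\E_N[s]|\ge w$ for some Gaussian $N$ controlled by $\gamma$, then with probability at least $1/2$ some listed function has $|\E_\gamma[\chi s]|\ge\exp(-O(L^5))$.
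\end{lemma}

\paragraph{High-level idea.}
The thin directions of $N$ can be traded for one frequency $\omega$, after which $s(x)e^{-i\ip{\omega}{x}}$ has noticeable weight on low Hermite degrees. To find $\omega$ we guess a few of its random projections, and use them to average away the high degrees. What remains is a plane wave times a low-degree polynomial, and its mean frequency reveals $\omega$ approximately.

\begin{proof}
Let $N=\cN(\delta,A)$, and write $s_\omega(x)=s(x)e^{-i\ip{\omega}{x}}$. Put $\sigma=\sqrt{0.9}$ and $\sigma'=\sqrt{0.1}$.

\paragraph{A good frequency exists.}
Work in an eigenbasis of $A$, and call an eigenvalue $\alpha_j$ \emph{thin} if $\alpha_j<1/2$. Let $A_0$ be $A$ with its thin eigenvalues replaced by $1$, and let $N_0=\cN(\delta,A_0)$. Then
\[
N(x)=Z_0\,N_0(x)\exp\Big(-\frac12\sum_{j\text{ thin}}(\alpha_j^{-1}-1)(x_j-\delta_j)^2\Big),\qquad Z_0=\prod_{j\text{ thin}}\alpha_j^{-1/2}\le e^{O(L^4)} .
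\]
The exponential equals $\E_\omega e^{-i\ip{\omega}{x-\delta}}$ for a centered Gaussian $\omega$ with covariance at most $q^{C_1}I$. Hence $\E_\omega|\E_{N_0}[s_\omega]|\ge w/Z_0$. By Fact~\ref{fact:tail}, there is $\Xi=q^{O(1)}$ with $\Pr[\|\omega\|>\Xi]\le w/(2Z_0)$. We can thus fix $\omega$ with
\[
\|\omega\|\le\Xi,\qquad|\E_{N_0}[s_\omega]|\ge w/(2Z_0).
\]
We claim that, for every $\omega'\in\R^d$,
\begin{equation}\label{eq:stab}
\Stab_{0.9}(s_{\omega'})\ge\exp\big(-O(L^4+\|\omega'-\omega\|^2)\big).
\end{equation}

Let $v=\omega'-\omega$ and $m=\delta+iA_0v$. Completing the square gives $e^{i\ip vx}N_0=c\,\cN(m,A_0)$ with $|c|\le1$, where the Gaussian formula is read with a complex mean. Let $A_1=I+(A_0-I)/\sigma^2$, whose eigenvalues lie in $[4/9,14/9]$. Then
\[
\cN(m,A_0)/\gamma=U_\sigma\Psi,\qquad\text{where }\Psi=\cN(m/\sigma,A_1)/\gamma .
\]
For real $m$ this is the usual action of $U_\sigma$ on Gaussians, and it extends to complex $m$ because both sides are analytic in $m$. The modulus of $\cN(m/\sigma,A_1)$ is $e^{O(\|v\|^2)}\cN(\delta/\sigma,A_1)$. Lemma~\ref{lem:ratio} with $p=2$ thus gives $\|\Psi\|\le\exp(O(L^4+\|v\|^2))$. Now~\eqref{eq:stab} follows from
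\[
\frac w{2Z_0}\le|\E_\gamma[s_{\omega'}\,U_\sigma\Psi]|\le\|U_\sigma s_{\omega'}\|\,\|\Psi\|=\Stab_{0.9}(s_{\omega'})^{1/2}\|\Psi\| .
\]

In particular, $\Stab_{0.9}(s_\omega)\ge\tau$ for a known $\tau=\exp(-O(L^4))$. We may assume $\tau\le1/(q\Xi)$. Let $t=\lceil C\ln(1/\tau)\rceil$ for a large constant $C$.

\paragraph{Isolating the frequency.}
The algorithm draws a $d\times t$ matrix $V$ of independent standard Gaussians, and a uniform $\zeta\in[-\Xi t-1,\Xi t+1]^t$. With $2^t$ queries it can evaluate
\[
Y(u)=\E_b\big[s(\sigma u+\sigma'Vb)\,e^{-i\sigma'\ip\zeta b}\big],\qquad b\text{ uniform in }\{\pm t^{-1/2}\}^t .
\]

Consider first an ideal experiment in which $\zeta=V^\top\omega+\zeta_0$, with $\zeta_0$ uniform in $[-t^{-1/2},t^{-1/2}]^t$ and independent of $V$. Then $Y(u)=e^{i\sigma\ip\omega u}F(u)$, where
\[
F=\mathcal As_\omega,\qquad(\mathcal Af)(u)=\E_b\big[f(\sigma u+\sigma'Vb)\,e^{-i\sigma'\ip{\zeta_0}b}\big].
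\]
Expanding the square, for every $f\in L^2(\gamma)$ we have
\begin{equation}\label{eq:avg}
\E_V\|\mathcal Af\|^2=\E_{b,b'}\Big[\cos\big(\sigma'\ip{\zeta_0}{b-b'}\big)\Stab_{0.9+0.1\ip b{b'}}(f)\Big].
\end{equation}
The cosine is at least $0.8$, and $r\mapsto\Stab_r(f)$ is nonnegative and convex on $[0,1]$. Hence $\E\|F\|^2\ge0.8\tau$. As $\|F\|\le1$, we have $\|F\|^2\ge\tau/2$ with probability at least $0.3\tau$.

Let $P=\mathcal A\sum_{\ell\le t}s_\omega^{=\ell}$, a polynomial of degree at most $t$. Applying~\eqref{eq:avg} to the remaining degrees, and then Hoeffding's inequality, gives
\[
\E\|F-P\|^2\le\E_{b,b'}(0.9+0.1\ip b{b'})^t\le0.95^t+e^{-t/8}\le\tau^{30}.
\]
Also $\Pr[\|V^\top\omega\|_\infty>\Xi t]\le2te^{-t^2/2}$. So with probability at least $\tau/4$ in the ideal experiment,
\begin{equation}\label{eq:good}
\|F\|^2\ge\tau/2,\qquad\|F-P\|\le\tau^{10},\qquad\|V^\top\omega\|_\infty\le\Xi t .
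\end{equation}
On this event, the true density of $(V,\zeta)$ is $(\sqrt t(\Xi t+1))^{-t}$ times the ideal one. The algorithm therefore obtains a pair satisfying~\eqref{eq:good} with probability $\exp(-O(L^5))$. Assume that it does.

\paragraph{Reading off the frequency.}
Let $\kappa=\tau^5$, and define
\[
(\mathsf T_jf)(u)=f(u+\kappa e_j)\,e^{-\kappa u_j/2-\kappa^2/4}.
\]
This is the unitary operator $\exp(\kappa\mathsf D_j)$ on $L^2(\gamma)$, where $\mathsf D_j=\partial_j-u_j/2$. The algorithm estimates $\|Y\|^2$ and each $\ip{\mathsf T_jY}{Y}$ to accuracy $\tau^{10}$. Using these estimates, it sets
\[
\omega'_j=\frac{\operatorname{Im}\ip{\mathsf T_jY}Y}{\sigma\kappa\|Y\|^2}.
\]

Let $Y_0=e^{i\sigma\ip\omega u}P$, so that $\|Y-Y_0\|\le\tau^{10}$. By Fact~\ref{fact:hermite}, $\|\mathsf D_j^2Y_0\|=O(\Xi^2+t)=O(\tau^{-2})$. Taylor's formula, together with the fact that $\ip{u_jP}P$ is real, gives
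\[
\kappa^{-1}\operatorname{Im}\ip{\mathsf T_jY}Y=\sigma\omega_j\|P\|^2+\operatorname{Im}\ip{\partial_jP}P+O(\tau^3).
\]
Since $\|Y\|^2=\|P\|^2+O(\tau^{10})$ and $\|Y\|^2\ge\tau/2$, we obtain
\[
\omega_j'=\omega_j+\frac{\operatorname{Im}\ip{\partial_jP}P}{\sigma\|P\|^2}+O(\tau^2).
\]
Finally $\sum_j\|\partial_jP\|^2\le t\|P\|^2$ and $\sqrt d\,\tau^2\le1$, so $\|\omega'-\omega\|^2=O(t)$.

\paragraph{The output.}
By~\eqref{eq:stab}, $\Stab_{0.9}(s_{\omega'})\ge e^{-O(t)}$. For a suitable $t'=O(t)$, the degrees above $t'$ contribute at most $0.9^{t'}$, which is less than half of this. There are at most $(d+1)^{t'}$ orthonormal Hermite basis polynomials $\mathsf h$ of degree at most $t'$. So one of them has $|\E_\gamma[s_{\omega'}\mathsf h]|\ge4\beta$, for a known $\beta=\exp(-O(L^5))$.

One of $\mathsf h(x)\cos\ip{\omega'}x$ and $\mathsf h(x)\sin\ip{\omega'}x$ then has correlation at least $2\beta$ with $s$, in absolute value. Its second moment is at most $1$, so clipping it to $[-1/\beta,1/\beta]$ changes the correlation by at most $\beta$. Multiplying by $\beta$ gives a function $\chi$ with values in $[-1,1]$ and correlation at least $\beta^2$. We list these functions for all $\mathsf h$, and repeat the whole procedure $\exp(O(L^5))$ times.
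\end{proof}

\subsection{From correlation to learning}

Let $\mathcal G$ be the list from Proposition~\ref{prop:list}, with $\gamma$ added so that it is nonempty. Let $R$ be the uniform mixture of its members. We call a Gaussian \emph{controlled} if some member of $\mathcal G$ controls it. By Lemma~\ref{lem:ratio}, there is a known $\Lambda=|\mathcal G|e^{O(L^4)}$ such that
\begin{equation}\label{eq:dom}
\Pr_N[N>\Lambda R]\le w\qquad\text{for every controlled }N .
\end{equation}

\begin{lemma}\label{lem:reg}
Suppose we have query access to $s\colon\R^d\to[-1,1]$ and an explicit $h\colon\R^d\to[0,\Lambda]$. With $\exp(O(L^5))\log(2/p)$ operations and evaluations of $s$ and $h$, we can compute an explicit $\tilde s\colon\R^d\to[-1,1]$ such that, except with probability $p$,
\[
|\E_R[h(s-\tilde s)]|\le w,\qquad|\E_N[s-\tilde s]|\le2w\quad\text{for every controlled }N.
\]
Given $x$ and $h(x)$, the value $\tilde s(x)$ takes $\exp(O(L^5))$ operations to compute.
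\end{lemma}
\begin{proof}
Start with $\tilde s=0$ and proceed in rounds. In each round, apply Lemma~\ref{lem:weak} to $(s-\tilde s)/2$ in the coordinates of each $G\in\mathcal G$, repeating it to reduce the failure probability. The \emph{candidates} are $\pm h/\Lambda$ and the functions $\pm\chi G/(|\mathcal G|R)$, where $\chi$ ranges over the outputs for $G$. All take values in $[-1,1]$, and
\[
\E_R\Big[\frac{\chi G}{|\mathcal G|R}\,(s-\tilde s)\Big]=\frac{\E_G[\chi(s-\tilde s)]}{|\mathcal G|}.
\]
So if either conclusion fails, some candidate $f$ has $\E_R[f(s-\tilde s)]\ge3\beta$, for a known $\beta=\exp(-O(L^5))$.

Estimate all these correlations to accuracy $\beta$, and stop if no estimate reaches $2\beta$. Otherwise take a candidate $f$ whose estimate does, and replace $\tilde s$ by $\clip_{[-1,1]}(\tilde s+\beta f)$. This lowers $\E_R[(s-\tilde s)^2]$ by at least $\beta^2$, so there are at most $\beta^{-2}$ updates.
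\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $h\colon\R^d\to[0,\Lambda]$ define the concave functional
\[
\mathcal F(h)=\ov(D,hR)-(\E_R[h]-1)_+ .
\]
Let $h_1=0$ and $n=\lceil\Lambda/w^2\rceil$. For $i=1,\dots,n$, do the following.
\begin{enumerate}
\item Estimate $\E_R[h_i]$ to accuracy $w$. Set $b_i=1$ if the estimate exceeds $1$, and $b_i=0$ otherwise.
\item Let $s_i=\mathbf 1\{h_iR<D\}-b_i$. Each value of $s_i$ costs one call to $\EVAL_D$.
\item Obtain $\tilde s_i$ from Lemma~\ref{lem:reg} applied to $s_i$ and $h_i$, with $p=1/(100n)$.
\item Set $h_{i+1}=\clip_{[0,\Lambda]}(h_i+w\tilde s_i)$.
\end{enumerate}
Let $\bar h$ be the average of $h_1,\dots,h_n$. Output $H=(\bar h+w)R/Z$, where $Z=\E_R[\bar h]+w$.

A single program of length $\exp(O(L^5))$ computes all the $h_i$ in order, and it contains no oracle call. Since $w\le\bar h+w\le\Lambda+1$, the bounds on training, sampling and evaluation time follow.

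\paragraph{Analysis.}
Fix a mixture $M$ of $k$ Gaussians with $\dtv(D,M)\le\opt_k(D)+w$, and take $M'$ from Proposition~\ref{prop:list}. Replace each Gaussian $N$ in $M'$ by $\min(N,\Lambda R)$, and write the result as $h^*R$. Then $0\le h^*\le\Lambda$ and $\E_R[h^*]\le1$. By~\eqref{eq:dom}, $\|M'-h^*R\|_1\le w$. Consequently
\[
\mathcal F(h^*)\ge\ov(D,M')-w,\qquad|\E_R[h^*(s_i-\tilde s_i)]|\le4w .
\]

Pointwise, we have $\min(D,h^*R)\le\min(D,h_iR)+\mathbf 1\{h_iR<D\}(h^*-h_i)R$. The choice of $b_i$ gives
\[
(\E_R[h^*]-1)_+\ge b_i(\E_R[h^*]-1)\ge(\E_R[h_i]-1)_+-w+b_i\E_R[h^*-h_i].
\]
Combining these inequalities,
\[
\mathcal F(h^*)-\mathcal F(h_i)\le\E_R[s_i(h^*-h_i)]+w\le\E_R[\tilde s_i(h^*-h_i)]+6w .
\]
We now use the standard analysis of projected gradient steps~\cite{Zin03}. In $L^2(R)$,
\[
\|h_{i+1}-h^*\|^2\le\|h_i-h^*\|^2-2w\,\E_R[\tilde s_i(h^*-h_i)]+w^2 .
\]
Since $\|h^*\|^2\le\Lambda$, summing shows that the average of $\E_R[\tilde s_i(h^*-h_i)]$ is at most $\Lambda/(2wn)+w/2\le w$. By concavity, $\mathcal F(\bar h)\ge\mathcal F(h^*)-7w$.

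Dividing $(\bar h+w)R$ by $Z$ removes mass at most $(Z-1)_+\le(\E_R[\bar h]-1)_++w$. Hence
\[
\ov(D,H)\ge\mathcal F(\bar h)-w\ge\ov(D,M)-(2k+9)w .
\]
Therefore $\dtv(D,H)\le\opt_k(D)+(2k+10)w\le\opt_k(D)+\eps$. The failure probabilities sum to less than $1/3$.
\end{proof}

\begin{remark}[Noisy evaluation]\label{rem:noise}
Suppose $\EVAL$ returns a fixed measurable function $\tilde D$ with $D\le\tilde D\le(1+\eta)D$, where $\eta\le1$. Two-sided multiplicative noise takes this form after rescaling. After adjusting constants, the algorithm has error $\opt_k(D)+\eta+\eps$. Indeed, $\EVAL$ is used in three places. In Lemma~\ref{lem:precond}, the density $W_\theta$ changes by a factor of at most $8$. In Lemma~\ref{lem:refine}, each $\log\hat Z$ changes by at most $\ln2$. The last proof runs with $\tilde D$ in place of $D$, and $\ov(D,f)\le\ov(\tilde D,f)\le\ov(D,f)+\eta$ for every $f\ge0$.
\end{remark}

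\begin{remark}[Checking the output]
The distance estimator of~\cite{CR14} applies to our hypothesis, since $\dtv(D,H)=\E_{x\sim D}(1-H(x)/D(x))_+$. With $O(1/\eps^2)$ further oracle calls, the client learns the error of $H$ to within $O(\eps)$. If that error is large, then by Theorem~\ref{thm:main} it is evidence that no mixture of $k$ Gaussians fits $D$.
\end{remark}

\subsection{Lower bound}

We use the following theorem of Diakonikolas, Kane and Stewart. Let $\gamma_1$ be the standard Gaussian density on $\R$. For a density $f$ on $\R$ and a unit vector $v$, let $D_{f,v}$ have law $f$ along $v$ and be an independent standard Gaussian on $v^\perp$.

\begin{theorem}[\cite{DKS17}]\label{thm:dks}
There is $c>0$ such that the following holds. Let $m\le d^c$, and let $f\le2\gamma_1$ be a density whose first $m$ moments agree with those of $\gamma_1$. Any statistical query algorithm that distinguishes $\gamma$ from $D_{f,v}$, for unknown $v$, with probability $2/3$ makes $2^{d^{\Omega(1)}}$ queries or a query of accuracy $d^{-\Omega(m)}$.
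\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
We choose $f$ so that the density at a sample carries no information. Moment-matching step functions of the same kind were used in~\cite{DKZ20}.

\paragraph{Construction.}
By the Hobby--Rice theorem~\cite{HR65}, there is a $\pm1$-valued function with at most $m+1$ sign changes that is orthogonal to $1,x,\dots,x^m$ under $\gamma_1$. Let $S$ be the set where it is positive, and let $f=2\gamma_1\mathbf 1_S$. Then $f$ is a density that matches $m$ moments of $\gamma_1$, and $\dtv(D_{f,v},\gamma)=1/2$. At every sample $x$ we have $D_{f,v}(x)=2\gamma(x)$.

The function $f$ has variation $O(m)$. Convolving it with a Gaussian of standard deviation $a/m$ therefore changes it by $O(a)$ in $L^1$. The result is a mixture of Gaussians with centers drawn from $f$. Move the centers outside $[-1/a,1/a]$ to $0$, and round the others to multiples of $a^2/m$. This costs another $O(a)$. For a small constant $a$ and a suitable $m=\Theta(k)$, we get $\opt_k(D_{f,v})\le1/10$.

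\paragraph{Reduction.}
Given statistical queries to $D$, which is either $\gamma$ or some $D_{f,v}$, run the learner. Answer each request~\eqref{eq:primitive} by querying $x\mapsto\Phi(x,2\gamma(x))$. If the learner exceeds its budget or gives no density, answer ``$\gamma$''. Otherwise let $H$ be its output and $E=\{H>\gamma\}$.

If $D=D_{f,v}$, the simulation is faithful, so $\dtv(H,D)\le1/5$ with probability $2/3$. Then $H(E)-\gamma(E)=\dtv(H,\gamma)\ge3/10$, and hence $D(E)-\gamma(E)\ge1/10$. If $D=\gamma$, this difference is zero. One more query thus distinguishes the two cases, and Theorem~\ref{thm:dks} applies.
\end{proof}

\appendix
\section{Standard facts}\label{app}

\begin{fact}[{\cite[Chapter~6]{Bha07}}]\label{fact:dist}
The function $\dist$ is a metric on positive definite matrices, invariant under $A\mapsto BAB^\top$ for invertible $B$. Moreover:
\begin{enumerate}
\item if $A,A'\succeq I/2$, then $\dist(A,A')\le2\|A-A'\|_F$;
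\item the sorted vectors of log-eigenvalues of $A$ and $A'$ are within Euclidean distance $\dist(A,A')$.
\end{enumerate}
\end{fact}
Indeed, $\dist$ is the geodesic distance for the length element $\|A^{-1/2}\,dA\,A^{-1/2}\|_F$, and item~1 bounds the length of a straight segment. Item~2 follows from $\|\log A-\log A'\|_F\le\dist(A,A')$ and the Hoffman--Wielandt inequality.

\begin{fact}[Gaussian concentration]\label{fact:tail}
If $X$ is a centered Gaussian vector with covariance $C$, then $\|X\|\le\sqrt{\operatorname{tr}C}+\sqrt{2\ell\|C\|_{\mathrm{op}}}$ except with probability $e^{-\ell}$.
\end{fact}

\begin{fact}[Hermite recurrences]\label{fact:hermite}
If $P(u)$ is a polynomial of degree at most $t$, then in $L^2(\gamma)$ we have $\sum_j\|\partial_jP\|^2\le t\|P\|^2$ and $\|u_jP\|\le2\sqrt{t+1}\,\|P\|$.
\end{fact}

\begin{fact}[\cite{HW87}]\label{fact:net}
For a family of sets of VC dimension $d$, a sample of $O((d/\beta)\log(2/\beta))$ independent points meets every member of probability at least $\beta$, with probability at least $1/2$.
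\end{fact}

\end{document}
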